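# Stability of Functional Coefficients Network Autoregressions on Growing Networks: Lognormal Tails Are Critical

Claude

*Autonomous unpublished manuscript*

*Abstract:* A self-exciting Functional Coefficients Network Autoregressive (FCNAR) process with small coefficients is geometrically ergodic on every fixed network. This paper determines for which error distributions the ergodicity is uniform over networks. A positive bound on the coefficients guarantees it if and only if the error density has finite weighted variation and at most lognormal tails. In particular, with Student $t$ errors, two-regime models with arbitrarily small coefficients can have two coexisting phases. For a family of errors with lognormal tails of log-variance $\nu$, the critical size of the coefficients in a model with $q$ lags is exactly $e^{-q\nu/2}$. Up to this value, every network with $N$ nodes mixes in time $O(\log N)$. Above it, some networks take longer than any power of $N$. The stability condition also gives asymptotic normality of least squares with no restriction on the growth of $N$.

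## 1. Introduction

Threshold and functional coefficient autoregressions (Tong, 1990; Chen and Tsay, 1993) let the dynamics of a series depend on its recent level. Network autoregressions (Zhu et al., 2017) link many series through weighted averages over neighbors. Yin, Safikhani and Michailidis (2024) combined the two in the FCNAR model
$$X_{it}=\sum_{j=1}^q a_{ij}(U_{it})X_{i,t-j}+\sum_{j=1}^q b_{ij}(U_{it})\,w_i^T X_{t-j}+\epsilon_{it},\qquad i=1,\dots,N,\tag{1.1}$$
where $w_i^T$ is row $i$ of a weight matrix $W$. We consider the self-exciting case $U_{it}=X_{i,t-d_i}$, with delays $1\le d_i\le q$.

Yin et al. prove geometric ergodicity from bounds on the coefficient functions, without continuity. Their model is intended for growing networks and for errors heavier than Gaussian. However, ergodicity for each $N$ leaves open how the rate depends on $N$. This suggests a question: *for which error distributions do small coefficients make every node forget the initial condition in a time that does not depend on the network?*

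Judging from the linear model, one would expect a smooth density with a few moments to be enough. In fact, even moments of all orders are not enough, and the dividing line is at lognormal tails.

The mechanism is as follows, for one lag and coefficients of size $\rho$. A shock of size $L$ can pass through the network for about $\log L$ periods. At level $\rho^kL$, a change of regime moves a node by an amount of order $\rho^kL$. A group of nodes near its threshold therefore amplifies a small perturbation by a factor of this order. One amplification takes two periods, so the total gain is roughly $\prod_k\rho^{2k}L\approx\exp\{\log^2L/(4\log(1/\rho))\}$. Stability requires the probability of the shock to offset this gain.

The closest earlier work is Armillotta and Fokianos (2023), who establish stationarity of nonlinear network autoregressions with diverging $N$ under a Lipschitz contraction. They point out that threshold models violate this condition, and prove stability of their threshold model for fixed $N$. Han, Chen and Wu (2026) also use a Lipschitz condition, and the thresholds in Pan and Pan (2024) are deterministic. Without contraction, two solutions driven by the same errors need not approach each other even when $N=1$ (Doukhan and Truquet, 2026).

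A different line of work treats weakly interacting systems by maximal coupling at each site (Vasershtein, 1969). Dobrushin and Pechersky (1983) handle unbounded states by tracking disagreement indicators multiplied by the size of the state; see Conache et al. (2015). We use both ideas. The Dobrushin–Pechersky criterion itself requires bounded degrees, and its constants deteriorate with the degree. Our counterexamples use the classical link between mean-field phases and solutions of a self-consistency equation (Dawson, 1983; Sznitman, 1991). The new elements are the amplification by rare shocks and a degree-free bound that matches it.

Section 2 states the stability results, and Section 3 their consequence for estimation. Section 4 evaluates the critical value for specific errors, and Section 5 concludes. The remaining proofs are in the Supplementary Material.

**Notation.** We write $\epsilon$ for a generic error, $m_k=\mathbb E|\epsilon|^k$, and $d_{TV}$ for the total variation distance between the laws of two variables. The symbols $\vee,\wedge$ denote maximum and minimum, and $x_+=x\vee0$. Constants $C$ may change between occurrences.

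## 2. Stability of the FCNAR process on growing networks

The lag order $q$ and the error distribution are fixed throughout.

**Assumption 1.** The errors $\epsilon_{it}$ are iid over $i$ and $t$ and independent of the initial values $X_{1-q},\dots,X_0$. They have mean zero and an everywhere positive density $p$.

**Assumption 2.** $W$ is nonnegative with unit row sums. The coefficient functions are Borel, with $|a_{ij}|\le\tilde a_{ij}$, $|b_{ij}|\le\tilde b_{ij}$ and $\sum_j(\tilde a_{ij}+\tilde b_{ij})\le\rho<1$ for every $i$.

Let $\mathcal M(\rho)$ be the class of all models (1.1), of all sizes, that satisfy these assumptions. Each one meets the spectral radius condition of Yin et al. (2024, Theorem 1), so it is geometrically ergodic. When the bounds are common to all nodes, their condition is equivalent to Assumption 2 holding for some $\rho<1$. By Minkowski's inequality, the stationary solution has $\|X_{it}\|_k\le\|\epsilon\|_k/(1-\rho)$.

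Call a solution *$M$-bounded* if each of its initial values has first absolute moment at most $M$. The class $\mathcal M(\rho)$ is *uniformly stable* if, for every $M$,
$$\lim_{t\to\infty}\ \sup\ d_{TV}(X_{it},X'_{it})=0.$$
The supremum is over models in $\mathcal M(\rho)$, nodes $i$, and pairs $X,X'$ of $M$-bounded solutions. The *critical value* $\rho_*$ is the supremum of the $\rho\in[0,1)$ for which this holds.

Two features of $p$ matter. Its roughness is measured by
$$\tau_k=\sup_{h\ne0}\frac1{|h|}\int|x|^k\{p(x)-p(x+h)\}_+\,dx,\qquad k=0,1.$$
Finiteness of $\tau_0+\tau_1$ is the difference-quotient form of the condition $\int(1+|x|)\,|dp(x)|<\infty$. Its tails are measured by
$$\nu=\inf\Big\{\nu'>0:\ \mathbb E\exp\Big(\frac{\log^2(1+|\epsilon|)}{2\nu'}\Big)<\infty\Big\}\in[0,\infty].$$
Thus $\nu=0$ for Gaussian or Weibull tails, $\nu$ is the log-variance for lognormal tails, and $\nu=\infty$ for polynomial tails.

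**Theorem 1 (Critical value).** *Suppose Assumption 1 holds.*

*(a) $\rho_*>0$ if and only if $\tau_0+\tau_1<\infty$ and $\nu<\infty$.*

*(b) $\rho_*\le e^{-q\nu/2}$.*

*(c) If $\epsilon=\sinh(\sqrt\nu Z)$ with $Z\sim N(0,1)$ and $\nu\ge9$, then $\rho_*=e^{-q\nu/2}$, and $\mathcal M(\rho_*)$ is uniformly stable.*

The distribution in (c) is Johnson's $S_U$ distribution. Theorem 1 follows from two more detailed results. For the first, put $r=\rho^{1/q}$ and
$$\Psi(z)=1+\sum_{n\ge1}\frac{r^{n^2}m_nz^n}{(1-r)\cdots(1-r^n)},\qquad \chi=2\tau_0\inf_{z>0}\frac{\Psi(z)}z.$$

**Theorem 2 (Uniform geometric ergodicity).** *Suppose Assumption 1 holds, $0<\rho<1$, and*
$$\rho(1+4\tau_1)(1+\chi)<1-\chi.\tag{2.1}$$
*There are $C<\infty$ and $\lambda<1$, depending only on $p,q,\rho$, such that any two $M$-bounded solutions of any model in $\mathcal M(\rho)$ have a Markovian coupling with*
$$\mathbb E|X_{it}-X'_{it}|+\mathbb P(X_{it}\ne X'_{it})\le C(1+M)\lambda^t\qquad\text{for all }i\text{ and }t\ge1.$$

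**Theorem 3 (Coexisting phases).** *Suppose Assumption 1 holds, and either*

*(a) $\tau_0+\tau_1=\infty$ and $0<\rho<1$, or*

*(b) $\tau_0+\tau_1<\infty$ and $e^{-q\nu/2}<\rho<1$.*

*Then there are $M,c>0$ and models in $\mathcal M(\rho)$ of sizes $N=N_0,2N_0,\dots$, each with two $M$-bounded solutions, such that*
$$\liminf_{N\to\infty}d_{TV}(X_{1t},X'_{1t})\ge c\qquad\text{for every }t\ge1.\tag{2.2}$$
*These models have $w_{ii}=0$, constant network coefficients, and autoregressive functions taken from a fixed finite list.*

*In case (b), each autoregressive function is a step function with at most one threshold. If also $m_k<\infty$ for some $k\ge2$, then*
$$d_{TV}(X_{1t},X'_{1t})\ge c-CtN^{-k/2}\qquad\text{for all these }N\text{ and all }t\ge1.\tag{2.3}$$

**Remark 1.** Under (2.1), take $X'$ stationary and sum over nodes. This shows that the whole network approaches its stationary law in time $O(\log N)$. If $\nu<\infty$, all moments are finite, so (2.3) holds for every $k$. For the errors in Theorem 1(c), the worst-case mixing time therefore jumps from logarithmic at $\rho_*$ to superpolynomial at every larger $\rho$.

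**Remark 2.** Self-excitation is essential. With exogenous thresholds, two solutions sharing their errors and thresholds satisfy $\mathbb E|X_{it}-X'_{it}|\le2M\rho^{t/q}$, whatever the error distribution.

## 3. Estimation of the model parameters on growing networks

Fix Borel functions $\phi_1,\dots,\phi_J$ of polynomial growth, for instance a spline basis. Let $Z_t$ list the regressors $\phi_k(U_{it})X_{i,t-j}$ and $\phi_k(U_{it})w_i^TX_{t-j}$ of node $i$. Let $\hat\beta_i$ be the least squares estimator from $T$ observations.

**Assumption 3.** The process is stationary, the coefficient functions of node $i$ lie in the span of the basis, so that $X_{it}=Z_t^T\beta_i+\epsilon_{it}$, and the eigenvalues of $P_i=\mathbb EZ_tZ_t^T$ exceed a fixed positive constant.

**Theorem 4 (Asymptotic normality).** *Suppose Assumptions 1–3 and (2.1) hold with a fixed $\rho$. Let $N$, $W$, the coefficient functions and the node $i$ depend arbitrarily on $T$. Then, as $T\to\infty$,*
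$$\sqrt T\,P_i^{1/2}(\hat\beta_i-\beta_i)\to_d N(0,m_2I).$$

## 4. Evaluation of the critical value for specific errors

If $p$ is symmetric and nonincreasing in $|x|$, then $\tau_0\le p(0)$ and $\tau_1\le1/2$. Indeed, the uniform density on $[-a,a]$ has $\tau_0\le1/(2a)$ and $\tau_1\le1/2$. The density $p$ is a mixture of these, and $\tau_k$ is convex in $p$. For such errors, (2.1) follows from $3\rho(1+\chi)<1-\chi$.

*Johnson errors.* The variable $\sinh(\sqrt\nu Z)$ has a density of this kind, with $p(0)=(2\pi\nu)^{-1/2}$. Its tail parameter is $\nu$, since $\log(1+|\epsilon|)-\sqrt\nu|Z|$ is bounded. From $|\sinh x|\le e^{|x|}/2$ we get $m_n\le2^{1-n}e^{\nu n^2/2}$.

Take $\nu\ge9$ and $\rho=e^{-q\nu/2}$. Then $\rho\le r=e^{-\nu/2}<0.012$ and $\prod_j(1-r^j)>0.98$. Hence
$$\Psi(1)\le1+2/0.98<3.05,\qquad \chi<6.1/\sqrt{18\pi}<0.82.$$
So $3\rho(1+\chi)<0.07<1-\chi$, and (2.1) holds.

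*Gaussian errors.* For standard normal errors and $r=1/5$,
$$\Psi(20)/20<0.05+0.1995+0.0417+0.0005<0.292,$$
where the last summand bounds all terms with $n\ge3$. Thus $\chi<0.234$ and (2.1) holds, so $\rho_*\ge5^{-q}$.

*Contaminated Gaussian errors.* Fix $\nu\ge2\log5$, and mix the standard normal law with a small positive proportion of the law of $\sinh(\sqrt\nu Z)/20$. At $r=e^{-\nu/2}$ the contaminant has $\Psi(20)<\infty$, so (2.1) still holds if the proportion is small enough. Then $\rho_*=e^{-q\nu/2}$ exactly, however small the proportion is.

*Errors with $\rho_*=0$.* Student $t$ errors have $\nu=\infty$, as does any mixture containing them. The density proportional to $e^{-x^2/2}(2+\cos e^{x^2})$ is analytic and sub-Gaussian, but has infinite variation.

## 5. Concluding Remarks

For a fixed FCNAR model, bounds on the coefficients are enough for ergodicity. Uniformly over networks, the error distribution decides whether any such bound is enough, and its tail alone can determine the best one. The networks in Theorem 3 are worst cases: they are directed, heterogeneous and of unbounded degree. The results do not determine the critical value for restricted classes of networks, nor its exact value for Gaussian errors.

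## Supplementary Material

### S1. Proof of Theorem 2

A *site* is a pair $v=(i,t)$ with $t\ge1-q$. It is *initial* if $t\le0$. For a non-initial site, put $v^-=(i,t-d_i)$ and
$$(gx)_v=\sum_{j=1}^q(\tilde a_{ij}x_{i,t-j}+\tilde b_{ij}w_i^Tx_{t-j}).$$
The weights of $g$ are nonnegative and sum to at most $\rho$.

Write $X_v=\mu_v+\epsilon_v$ and $X'_v=\mu'_v+\epsilon'_v$, where $\mu_v,\mu'_v$ are the conditional means. Given the joint past $\mathcal F_{t-1}$, draw the pairs $(X_v,X'_v)$ from maximal couplings, independently over nodes. Put
$$I_v=1\{X_v\ne X'_v\},\qquad\Delta_v=|\mu_v-\mu'_v|,\qquad \epsilon_v^\vee=|\epsilon_v|\vee|\epsilon'_v|.$$
On $\{I_v=1\}$, the conditional subdensity of $\epsilon_v$ is $\{p(x)-p(x+\mu_v-\mu'_v)\}_+$, and similarly for $\epsilon'_v$. Therefore
$$\mathbb E(I_v\mid\mathcal F_{t-1})\le1\wedge\tau_0\Delta_v,\qquad \mathbb E(I_v\epsilon_v^\vee\mid\mathcal F_{t-1})\le2\tau_1\Delta_v.\tag{S1}$$

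We keep separate accounts of errors at agreeing and at disagreeing sites. At initial sites set $I_v=1$, $A_v=0$ and $D_v=2(|X_v|\vee|X'_v|)$. Elsewhere set $\zeta_v=(1-I_v)|\epsilon_v|$ and
$$A_v=(gA)_v+\zeta_v,\qquad Y_v=2(gA)_v,\qquad D_v=(gD)_v+I_{v^-}Y_v+2I_v\epsilon_v^\vee.$$
Induction on time gives
$$|X_v|\vee|X'_v|\le A_v+D_v/2,\qquad \Delta_v\le(gD)_v+I_{v^-}Y_v,\qquad |X_v-X'_v|\le D_v.\tag{S2}$$
To see this, note that both conditional means are at most $(gA)_v+(gD)_v/2$ in absolute value. This gives the first bound, using $X'_v=X_v$ when $I_v=0$. It also gives the second when $I_{v^-}=1$. When $I_{v^-}=0$, the two solutions use the same coefficients, so $\Delta_v\le(gD)_v$. The third bound follows from the second.

The large factors $Y_v$ depend on the coupling. The next lemma replaces them by an independent environment. Let $e=(e_v)$ be iid copies of $|\epsilon|$, indexed by the non-initial sites. Define $A^*,Y^*$ from $e$ as $A,Y$ were defined from $\zeta$. With $c=1+4\tau_1$, let
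$$I_v^*=\tau_0(gD^*)_v+(1\wedge\tau_0Y_v^*)I^*_{v^-},\qquad D_v^*=c\{(gD^*)_v+Y_v^*I^*_{v^-}\},\tag{S3}$$
with $I^*_v=1$ and $D^*_v=4M$ at initial sites.

**Lemma 1.** *For every site $v$ and every nondecreasing Borel function $F\ge0$ of finitely many coordinates,*
$$\mathbb E[D_vF(\zeta)]\le\mathbb E[D^*_vF(e)],\qquad \mathbb E[I_vF(\zeta)]\le\mathbb E[I^*_vF(e)].$$

*Proof.* Let $F_t$ be obtained from $F$ by integrating its coordinates at times $\ge t$ against the law of $e$. Given $\mathcal F_{t-1}$, the errors $\epsilon_u$ at those times are iid with density $p$. Since $\zeta_u\le|\epsilon_u|$,
$$\mathbb E[F(\zeta)\mid\mathcal F_{t-1}]\le F_t(\zeta).$$
Taking $t=1$ proves the lemma at initial sites.

Now let $v=(i,t)$ with $t\ge1$, and let $\xi$ be $I_v$ or $I_v\epsilon_v^\vee$. When $\xi\ne0$ we have $\zeta_v=0$. Moreover, $\xi$ is conditionally independent of the family of errors $\epsilon_u$, $u\ne v$, at times $\ge t$. Consequently
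$$\mathbb E[\xi F(\zeta)\mid\mathcal F_{t-1}]\le\mathbb E[\xi\mid\mathcal F_{t-1}]\,F_t(\zeta).$$
Together with (S1) and (S2), these inequalities give
$$\mathbb E[D_vF(\zeta)]\le c\,\mathbb E[\{(gD)_v+I_{v^-}Y_v\}F_t(\zeta)],$$
$$\mathbb E[I_vF(\zeta)]\le\mathbb E[\{\tau_0(gD)_v+I_{v^-}(1\wedge\tau_0Y_v)\}F_t(\zeta)].$$
The functions $F_t$, $Y_vF_t$ and $(1\wedge\tau_0Y_v)F_t$ are nondecreasing in $\zeta$. By induction on time, the right sides are at most $\mathbb E[D_v^*F_t(e)]$ and $\mathbb E[I_v^*F_t(e)]$. Finally, $F_t$ can be replaced by $F$, because $D_v^*$ and $I_v^*$ involve only times before $t$. ∎

**Lemma 2.** *If the times $t_1,\dots,t_n$ of non-initial sites $v_1,\dots,v_n$ are pairwise at least two apart, then $\mathbb E\prod_l(\tau_0Y^*_{v_l})\le\chi^n$.*

*Proof.* The total weight that $A^*_v$ gives to variables $k$ periods earlier is at most $r^k$. This follows by induction, since $\rho\max_{j\le q}r^{k-j}=r^k$. Hence $Y^*_{v_l}=2\sum_{k\ge1}r^k\eta_{lk}$, where $\eta_{lk}$ combines the $e_u$ at time $t_l-k$ with nonnegative weights of sum at most one.

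Expand the product over $(k_1,\dots,k_n)$, and group the indices $l$ by the value of $t_l-k_l$. Different groups are independent. By the Hölder and Minkowski inequalities, the product of the $\eta$'s in a group of size $j$ has expectation at most $m_j$.

If $l$ has the earliest time in its group, let $S_l$ be the set of lags $k_{l'}$ in that group. Otherwise let $S_l=\emptyset$. This encoding is injective: a nonempty $S_l$ determines the common time $t_l-\min S_l$, and then the members of the group and their lags. Each $S_l$ is a set of positive integers with no two consecutive, and $\sum_l|S_l|=n$. Summing over all such sets gives, for any $z>0$,
$$\mathbb E\prod_lY^*_{v_l}\le\Big(\frac2z\sum_Sm_{|S|}z^{|S|}\prod_{k\in S}r^k\Big)^n.$$
Subtracting $1,3,\dots,2j-1$ from the ordered elements of a set of size $j$ leaves an arbitrary nondecreasing sequence of nonnegative integers. This yields the classical partition formula
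$$\sum_{|S|=j}\prod_{k\in S}r^k=\frac{r^{j^2}}{(1-r)\cdots(1-r^j)}.$$
The sum over $S$ is therefore $\Psi(z)$. ∎

*Completion of the proof.* Put $v^{(0)}=v$ and $v^{(j+1)}=(v^{(j)})^-$, and let $J$ be the first index for which $v^{(J)}$ is initial. Eliminating $I^*$ from (S3) gives
$$D_v^*=c\sum_{j=0}^{J-1}\Pi_j\,(gD^*)_{v^{(j)}}+\frac c{\tau_0}\Pi_J,$$
where $\Pi_0=1$ and, for $j\ge1$,
$$\Pi_j=\tau_0Y_v^*\prod_{l=1}^{j-1}(1\wedge\tau_0Y^*_{v^{(l)}})\le\prod_{0\le l<j,\ l\text{ even}}\tau_0Y^*_{v^{(l)}}.$$
The last product retains $\lceil j/2\rceil$ factors.

Iterating expresses $D_v^*$ as a sum over backward paths. A path consists of blocks, each made of $j\ge0$ steps $u\mapsto u^-$ followed by one step of $g$. It ends at an initial site, either after a step of $g$ or within an incomplete block. It has at least $t/q$ steps in total.

All retained factors on a path are at least two periods apart. This includes factors in different blocks, because a step $u\mapsto u^-$ and a step of $g$ separate them. By Lemma 2, each retained factor can be replaced by $\chi$ after taking expectations. Summing over the destination of each step of $g$ contributes at most $\rho$.

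Since $\sum_{j\ge0}\chi^{\lceil j/2\rceil}=(1+\chi)/(1-\chi)$, condition (2.1) provides $\kappa>1$ with
$$\Theta:=c\rho\sum_{j\ge0}\kappa^{j+1}\chi^{\lceil j/2\rceil}<1.$$
Giving each step an extra weight $\kappa$, and using Lemma 1 with $F=1$, we obtain
$$\mathbb ED_v\le\mathbb ED^*_v\le\frac{\kappa^{-t/q}}{1-\Theta}\Big(4M+\frac c{\tau_0}\sum_{j\ge1}\kappa^j\chi^{\lceil j/2\rceil}\Big).$$
The theorem follows, since $|X_v-X'_v|\le D_v$ and $\mathbb EI_v\le\tau_0\mathbb E\Delta_v\le\tau_0\mathbb ED_v$. ∎

### S2. From amplification to coexisting phases

A *unit* is a finite network satisfying Assumption 2, with $w_{ii}=0$ and equations
$$x_{it}=f_i(x_{i,t-1})+\sum_jb_{ij}w_i^Tx_{t-j}+\epsilon_{it},\qquad f_i(x)=a_{i1}(x)x,$$
where the $b_{ij}$ are constants. One node, the *input*, is instead frozen at a value $s$. Another node is designated as the *output*.

The input only adds constants to the equations, so the usual drift criterion gives a unique stationary law (Meyn and Tweedie, 1993, Chapter 15). Let $\Phi(s)$ be the stationary mean of the output. For $|s|\le1$ we have $|\Phi(s)|\le(1+m_1)/(1-\rho)$. The unit is *monotone* if every node influenced by the input, directly or not, has nondecreasing $f_i$ and nonnegative $b_{ij}$.

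**Lemma 3.** *For each $\rho\in(0,1)$ there is $\delta\in(0,1)$ with the following property. Suppose some unit satisfies*
$$|\Phi(s_1)-\Phi(s_0)|\ge(s_1-s_0)/\delta\quad\text{for some }-\delta\le s_0<s_1\le\delta.\tag{S4}$$
*Then (2.2) holds for networks in $\mathcal M(\rho)$ made of copies of the unit, with one two-regime node and one linear node added to each copy. If the unit is monotone, $\Phi(s_1)>\Phi(s_0)$ and $m_k<\infty$ with $k\ge2$, then (2.3) can also be achieved.*

*Proof.* We first adjust the response. Add an autonomous node $x_t=\pm\rho|x_{t-1}|+\epsilon_t$. Its stationary mean has the chosen sign, and absolute value at least $\bar m=\rho\inf_x\mathbb E|x+\epsilon|>0$. Add a new linear output that reads this node and the old output, with two coefficients of the same sign. This realizes any response $\tilde\Phi=c_1\Phi+c_0$ with $|c_1|+|c_0|/\bar m\le\rho$.

We want $(\tilde\Phi(s_0),\tilde\Phi(s_1))$ to be $(s_0,s_1)$ in general, and $(2s_0-s_1,2s_1-s_0)$ in the monotone case. By (S4), the required constants satisfy
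$$|c_1|\le3\delta,\qquad |c_0|\le3\delta\{1+(1+m_1)/(1-\rho)\}.$$
They are admissible for small $\delta$. In the monotone case $c_1>0$, so monotonicity is preserved.

Take $n$ copies of the enlarged unit, and replace every input by the average $\bar s_t$ of the $n$ outputs. This is a model in $\mathcal M(\rho)$. It has $w_{ii}=0$, since the new output does not read the input. Let node 1 be an output.

Start $X$ with independent copies, each drawn from the stationary law at input $s_1$. Start $X'$ in the same way with $s_0$. Both are $M$-bounded with $M=(1+m_1)/(1-\rho)$. Let $X^*$ have the initial values and errors of $X$, but input frozen at $s_1$. Its copies are iid and stationary, so its average output $\bar s_t^*$ tends to $\tilde\Phi(s_1)$ in $L^1$ as $n\to\infty$.

*General case.* We show by induction on $t$ that $\mathbb E|X_{it}-X^*_{it}|\to0$. By exchangeability of the copies, the convergence is uniform in $i$. The linear terms, including the input, pass to the limit because $\tilde\Phi(s_1)=s_1$.

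For the nonlinear term, put $\psi(x,x')=\mathbb E|f_i(x+\epsilon)-f_i(x'+\epsilon)|$. This function vanishes on the diagonal and is at most $|x|+|x'|+2m_1$. It is continuous, by continuity of translation in $L^1_{\rm loc}$ and dominated convergence. The conditional means satisfy $\mu_{it}-\mu^*_{it}=X_{it}-X^*_{it}\to0$ in $L^1$, and the law of $\mu^*_{it}$ does not depend on $n$. Hence
$$\mathbb E|f_i(X_{it})-f_i(X^*_{it})|=\mathbb E\psi(\mu_{it},\mu^*_{it})\to0,$$
which completes the induction.

Thus $X_{1t}$ converges in law to the stationary output law with mean $s_1$. Likewise $X'_{1t}$ converges to the one with mean $s_0$. Lower semicontinuity of $d_{TV}$ gives (2.2).

*Monotone case.* Suppose $\bar s_u^*\ge s_1$ for all $1-q\le u<t$. By induction, $X\ge X^*$ coordinatewise up to time $t$, with equality at nodes not influenced by the input. Therefore, for every $x$,
$$\mathbb P(X_{1t}>x)\ge\mathbb P(X^*_{1t}>x)-(t+q)\,\mathbb P(\bar s_0^*<s_1).$$
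Since $\tilde\Phi(s_1)>s_1$, the last probability tends to zero. It is $O(n^{-k/2})$ when $m_k<\infty$, by the Marcinkiewicz–Zygmund inequality. The reverse comparison holds for $X'$, since $\tilde\Phi(s_0)<s_0$. The two stationary output means are strictly ordered, so the corresponding tail probabilities are strictly ordered at some $x$. This gives (2.2) and (2.3). ∎

### S3. Proof of Theorem 3(a)

Suppose no unit satisfies (S4). By Lemma 3, it suffices to deduce that $\tau_0+\tau_1<\infty$.

Put $\alpha=(\rho/2)\wedge(1/12)$. For Borel $f$ with $|f(x)|\le\alpha|x|$, the equation $x_t=f(x_{t-1})+h+\epsilon_t$, with $h=\alpha s$, defines a unit. Let $P_h$ be its kernel and $\pi_h$ its stationary law. Its response is $h+\pi_hf$. So there is $C_1$, independent of $f$, with
$$|\pi_hf-\pi_{h'}f|\le C_1|h-h'|\qquad\text{for }|h|,|h'|\le\alpha\delta.\tag{S5}$$
Write $d_h(x)=p(x-h)-p(x)$ and $\Omega(h)=\int(1+|x|)|d_h(x)|\,dx$.

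*Step 1: bounded intervals.* Fix $x_1\in\mathbb R$, and choose $|h_1|\le\alpha\delta/2$ with $x_1+h_1\ne0$. Take a closed interval $J$ centered at $x_1+h_1$ that excludes zero and satisfies $\sup_y\mathbb P(y+\epsilon\in J)\le1/2$. Put $\eta=\alpha\,\mathrm{dist}(0,J)/2$.

For Borel $B\subset J$ and $y\in[\eta,2\eta]$, the function $f=y1_B$ is admissible. Let $u(h)=\mathbb P(h+\epsilon\in B)$. Stationarity gives
$$\pi_h(B)=\{1-\pi_h(B)\}u(h)+\pi_h(B)u(h+y)\le1/2,$$
and hence
$$\frac{u(h)}{1-u(h+y)}=\frac{\pi_h(B)}{1-\pi_h(B)}.$$
By (S5), the right side is Lipschitz in $h$ with constant $4C_1/\eta$. Averaging over $y$ shows the same for $u(h)\bar u(h)$, where
$$\bar u(h)=\frac1\eta\int_{h+\eta}^{h+2\eta}\frac{dx}{1-u(x)}.$$
The function $\bar u$ takes values in $[1,2]$ and has Lipschitz constant at most $1/\eta$. Thus $u$ has Lipschitz constant at most $(4C_1+1)/\eta$ on $[-\alpha\delta,\alpha\delta]$, uniformly in $B$.

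It follows that $\int_{J-h_1}|d_h|=O(h)$ as $h\downarrow0$. By compactness,
$$\int_{|x|\le R}|d_h|=O(h)\qquad\text{for every }R.\tag{S6}$$

*Step 2: the tails.* For $0<h\le\alpha\delta$, take $f(x)=\alpha|x|\,\mathrm{sign}(d_h(x))1\{|x|>R\}$. Whatever $f$ is, $|x|$ is stochastically dominated under $\pi_0$ by $\sum_{j\ge0}\alpha^j|\epsilon_j|$. We can therefore fix $R\ge2(1+m_1)/\alpha$, independently of $h$, such that
$$\int_{|x|>R}(2+|x|)\,d\pi_0\le1/4.$$

For Borel $\phi$ with $|\phi(x)|\le|x|$, stationarity gives
$$(\pi_h-\pi_0)\phi=\pi_0(P_h-P_0)\phi+(\pi_h-\pi_0)\{P_h\phi-P_h\phi(0)\}.$$
The function $(P_h-P_0)\phi(x)$ equals $\int\phi\,d_h$ for $|x|\le R$, and is always at most $(1+|x|)\Omega(h)$ in absolute value. So the first term is within $\Omega(h)/4$ of $\int\phi\,d_h$.

The function in braces vanishes for $|x|\le R$. Elsewhere its absolute value is at most $\alpha|x|+2(1+m_1)\le|x|/6$. So the second term is at most $V/6$ in absolute value, where $V=\int|x|\,d|\pi_h-\pi_0|<\infty$.

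Taking the supremum over $\phi$ gives $V\le5\Omega(h)/4+V/6$, so $V/6\le\Omega(h)/4$. Now choose $\phi=f/\alpha$. By (S5), (S6) and $R\ge3$,
$$\frac{C_1h}\alpha\ge\int_{|x|>R}|x||d_h|-\frac{\Omega(h)}2\ge\frac{\Omega(h)}4-O(h).$$
Thus $\Omega(h)=O(h)$. Also $\Omega(-h)\le(1+h)\Omega(h)$, and the integrals defining $\tau_0,\tau_1$ never exceed $1+m_1$. Hence $\tau_0+\tau_1<\infty$. ∎

### S4. Proof of Theorem 3(b)

We build a monotone unit satisfying (S4). The following lemma lets us replace large groups of nodes by conditional means.

**Lemma 4.** *Let $f(x)=\alpha x1\{x>\theta\}$ with $0\le\alpha\le1/4$ and $\theta>0$. Let $y$ be a stationary, ergodic, integrable sequence independent of the errors $(\epsilon_t)$. The solutions of*
$$x_t=f(x_{t-1})+y_t+\epsilon_t$$
*started from zero at time $-j$ converge almost surely, as $j\to\infty$, to a stationary solution $x[y]$. It is nondecreasing in $y$ and satisfies*
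$$|x_t[y]|\le\bar x_t:=\sum_{j\ge0}4^{-j}|y_{t-j}+\epsilon_{t-j}|.$$
*If $y^{(n)}$ are further such sequences with $\sup_t\mathbb E|y_t^{(n)}-y_t|\to0$, then $x_t[y^{(n)}]\to x_t[y]$ in $L^1$.*

*Proof.* Every solution started from zero obeys the bound and is nondecreasing in $y$. Call $u$ a reset time if $\bar x_{u-1}+y_u+\epsilon_u<\theta$. This has positive probability because $p>0$. By ergodicity, reset times occur arbitrarily far in the past. At a reset time, all solutions started earlier have $f(x_u)=0$, so they agree afterwards. This proves convergence.

For continuity, note that the bounds $\bar x^{(n)}$ converge to $\bar x$ in $L^1$. So, with probability tending to one, the last reset time for $y$ before $t$ is also a reset time for $y^{(n)}$. The finitely many later iterations are almost surely continuous at $x[y]$, because $\mathbb P(x_u[y]=\theta)=0$. This gives convergence in probability, and the bounds $\bar x^{(n)}$ give uniform integrability. ∎

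*Step 1: parameters.* Put $\ell=\log(1/r)$. The hypothesis on $\rho$ says that $2\ell<\nu$. Choose $\nu'\in(2\ell,\nu)$. Replacing $X$ by $-X$ if necessary, we may assume
$$\mathbb E\exp\{\log^2(1+\epsilon_+)/(2\nu')\}=\infty.\tag{S7}$$
Since $\tau_0<\infty$, the density agrees almost everywhere with a function of bounded variation. Hence $p\ge p_0>0$ almost everywhere on some interval $[x_0-2\eta,x_0]$ with $\eta>0$. For large $L$, define
$$\alpha=\rho/4,\qquad\gamma_k=\alpha\rho r^{2k},\qquad\theta_k=\gamma_kL+x_0,\qquad f_k(x)=\alpha x1\{x>\theta_k\}.$$
Let $K$ be the largest $k$ with $\gamma_kL\ge20m_1+2|x_0|$. Then
$$K=\frac{\log L}{2\ell}+O(1),\qquad\theta_k\ge10m_1r^{-2(K-k)}\quad(1\le k\le K).\tag{S8}$$

*Step 2: the unit.* A *layer* consists of $n$ nodes with the same equation and independent errors. We use one symbol for a layer and for its average.

The unit has a single hub $H_t=\epsilon_t$, also written $R_t^0$, and relay layers $R^1,\dots,R^{2K-1}$. Nodes in $R^j$ satisfy $x_t=\rho H_{t-j}+\epsilon_t$ if $j\le q$, and $x_t=\rho R^{j-q}_{t-q}+\epsilon_t$ otherwise. Write $\tilde R^j=\rho^{-\lceil j/q\rceil}R^j$.

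For each $k\le K$ there are three further layers:
$$\begin{aligned}
P^k:&\quad x_t=f_k(x_{t-1})+\gamma_k\tilde R^{2k-1}_{t-1}+z_t^k+\epsilon_t,\\
Q^k:&\quad x_t=f_k(x_{t-1})+\gamma_k\tilde R^{2k-2}_{t-1}+\epsilon_t,\\
S^k:&\quad x_t=-\rho Q^k_{t-1}+\epsilon_t.
\end{aligned}$$
Here $z_t^1=\alpha s$ and $z_t^{k+1}=\alpha\rho P^k_{t-1}+\alpha S^k_{t-1}$. The output node is $x_t=z_t^{K+1}+\epsilon_t$. As in a differential amplifier, $Q^k$ reproduces $P^k$ without the signal $z^k$. It does so one period early, which leaves time for $S^k$ to subtract it.

For $j\le2k$ we have $\gamma_k\rho^{-\lceil j/q\rceil}\le\alpha$. So the absolute coefficients of every node sum to at most $\rho$. Each node reads its neighbors at one lag and with one sign, so its network term has the form $b_{ij}w_i^Tx_{t-j}$. The input influences only the layers $P^k$ and the output. The unit is therefore monotone.

*Step 3: large layers.* Fix $L$ and $s$, and let $n\to\infty$. Apply Lemma 4, and the law of large numbers conditionally on the hub sequence $H$, to one layer after another. Each stationary layer average converges in $L^1$ to the conditional mean of a single node driven by the limiting input. We keep the same symbols for the limits.

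In the limit, $\tilde R^j_t=H_{t-j}$. For a given $k$, let $x$ and $x^0$ be the solutions from Lemma 4 with function $f_k$, common errors, and inputs $\gamma_kH_{t-2k}+z_t^k$ and $\gamma_kH_{t-2k}$ respectively. Then $P_t^k=\mathbb E(x_t\mid H)$ and $Q^k_{t-1}=\mathbb E(x^0_t\mid H)$. Consequently
$$z_{t+1}^{k+1}=\alpha\rho\,\mathbb E(x_t-x_t^0\mid H).\tag{S9}$$
By induction on $k$, all $z^k$ vanish when $s=0$ and are nonnegative when $s>0$. The limiting response is $\Phi_\infty(s)=\mathbb Ez_t^{K+1}$, so $\Phi_\infty(0)=0$.

*Step 4: the effect of one shock.* Let $s>0$ and $\xi_k=z^k_{2k}$. Monotonicity gives $x_{2k}\ge x^0_{2k}+\xi_k$, and then
$$x_{2k+1}-x^0_{2k+1}\ge\alpha\theta_k1\{\theta_k-\xi_k<x^0_{2k}\le\theta_k\}.\tag{S10}$$
Consider the event
$$E=\{L\le H_0\le L+\eta\}\cap\Big\{\sum_{j\ge0}4^{-j}|H_{-1-j}|\le3m_1\Big\}.$$
By independence and Markov's inequality, $\mathbb P(E)\ge\frac12\mathbb P(L\le\epsilon\le L+\eta)$.

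On $E$, Lemma 4 gives $\mathbb E(|x^0_{2k-1}|\mid H)\le5m_1$. Since $\theta_k\ge10m_1$, we have $x^0_{2k-1}\le\theta_k$ with conditional probability at least $1/2$. In that case $x^0_{2k}=\gamma_kH_0+\epsilon_{2k}$. Also, $\theta_k-\gamma_kH_0\in[x_0-\eta,x_0]$ on $E$. The event in (S10) therefore has conditional probability at least $p_0(\xi_k\wedge\eta)/2$. By (S9),
$$\xi_{k+1}\ge c_2\theta_k(\xi_k\wedge\eta)\quad\text{on }E,\qquad c_2=\alpha^2\rho p_0/2.$$

For each $L$ and all sufficiently small $s>0$, iteration gives $\xi_{K+1}\ge\alpha s\prod_{k\le K}c_2\theta_k$ on $E$. By (S8), the logarithm of the product is at least $\ell K^2-CK$. Since $\xi_{K+1}\ge0$ everywhere,
$$\frac{\Phi_\infty(s)}s\ge\mathbb P(L\le\epsilon\le L+\eta)\exp\Big\{\frac{\log^2L}{4\ell}-C\log L\Big\},$$
with $C$ independent of $L$.

The right side is unbounded in $L$. Otherwise, summing over $L=j\eta$ and using $1/(4\ell)>1/(2\nu')$ would contradict (S7). Choose $L$ so that it exceeds $2/\delta$, then choose $s\in(0,\delta]$ small, and finally $n$ large. The resulting finite monotone unit has $\Phi(s)-\Phi(0)\ge s/\delta$. Lemma 3 completes the proof. ∎

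### S5. Proofs of Theorems 1 and 4

*Proof of Theorem 1.* Property (2.2) rules out uniform stability. Theorem 3 therefore gives (b) and the necessity in (a).

For sufficiency, take a finite $\nu'>\nu$. The inequality $n\log(1+x)\le\nu'n^2/2+\log^2(1+x)/(2\nu')$ gives $m_n\le Ce^{\nu'n^2/2}$. So for each fixed $z$, $\Psi(z)\to1$ as $\rho\to0$. Hence $\chi\to0$, and Theorem 2 applies for small $\rho$.

Part (c) follows from (b), Theorem 2 and the calculation in Section 4. ∎

*Proof of Theorem 4.* Condition (2.1) forces every $m_k$ to be finite. Each moment of $Z_t$ is therefore bounded uniformly over models and nodes.

Start $X'$ from an independent stationary draw, and couple it with $X$ as in Theorem 2. The coupling is Markovian, so $X'$ is independent of $(X_u)_{u\le0}$. Let $h_t$ be an entry of $Z_tZ_t^T$, and let $h'_t$ be its counterpart for $X'$.

Take $t>q$. Outside an event of probability at most $C\lambda^{t/2}$, the threshold variables agree, and each of $X_{i,t-j}$ and $w_i^TX_{t-j}$ is within $\lambda^{t/2}$ of its counterpart. Hölder's inequality gives $\|h_t-h'_t\|_2\le C\lambda^{t/8}$. Hence
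$$|\mathrm{Cov}(h_0,h_t)|=|\mathbb Eh_0(h_t-h'_t)|\le C\lambda^{t/8}.$$
It follows that $T^{-1}\sum_tZ_tZ_t^T-P_i\to_p0$, uniformly over models and nodes.

The martingale array $T^{-1/2}P_i^{-1/2}Z_t\epsilon_{it}$ thus has total conditional covariance tending to $m_2I$. Its fourth moments sum to $O(1/T)$. By the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), its sum converges to $N(0,m_2I)$. Substitution in the normal equations proves the result. ∎
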